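# A Sequential Two-Sample Test with Limited Memory that Competes with All Rank Tests and Nearest-Neighbor Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential two-sample test built on nearest-neighbor prediction stores all its data. We determine what it costs to store less. For every $r\ge1$, we construct a test that keeps $O(r)$ observations and $O(r)$ counters of logarithmic length, and that is valid under optional stopping. Suppose that some rank test, possibly designed for the pair at hand, separates two continuous distributions on the line with $n$ observations and constant advantage. Then our test stops after $\tilde O(n^2/r+n^{5/4})$ observations in expectation. The same bound holds in every separable metric space, with constants independent of the space, if some nearest-neighbor rule trained on $n$ observations predicts the population with constant advantage over chance. No smoothness is assumed. For every $r$, both bounds are optimal up to logarithmic factors, in the worst case over pairs and spaces. The case $r=1$ gives a universally consistent test on $\mathbb R^d$ with a constant number of stored observations and counters, and one distance evaluation per observation.

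## 1 Introduction

### 1.1 Background

Lhéritier and Cazals [11] turn a sequential predictor of population labels into a two-sample test allowing optional stopping, and obtain consistency from nearest-neighbor regression. They close with two questions: whether exact neighbor searches can be relaxed, and whether consistency is possible with constant memory. Behind both lies a quantitative question: how much of what the stored data reveal can still be detected once they are forgotten?

Three lines of work bear on it. The first improves sequential tests through faster predictors [12], betting [15], and optimal growth rates on general spaces [13]. The second studies memory. Block kernel tests trade storage for power [17], and for finite alphabets there are memory–sample bounds in terms of the alphabet size and the total variation distance [4, 5]. The third replaces such worst-case parameters by a competitor that knows the two distributions. For categorical data and unlimited memory, Acharya et al. [1] show that matching the best symmetric test on $n$ samples takes between about $n^{7/6}$ and $n^{3/2}$ samples.

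We adopt this competitive viewpoint under a memory constraint. Our competitors have unlimited memory and know both distributions. On the line they are all rank tests, including the most powerful one [8]. In a metric space they are all rules that predict a label from the training labels sorted by distance.

### 1.2 Contributions

First, we construct a test with memory $O(r)$ whose expected stopping time is, up to logarithmic factors, at most
$$\varepsilon^{-2}\left(n^2/r+n^{5/4}\right)$$
whenever a competitor has advantage $\varepsilon$ with $n$ observations (Theorem 3). The test knows neither $n$ nor $\varepsilon$.

Second, for constant $\varepsilon$ we prove a lower bound that matches up to logarithmic factors, for every $r$ (Theorem 4). Thus the optimal worst-case product of time and memory is about $n^2$ until $r$ reaches $n^{3/4}$, and further memory does not help.

Third, we answer the memory question of [11], counting a counter of logarithmic length as one unit (Corollary 1). The test also needs no search through the past data.

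The main step is Theorem 2: a difference that does not show up in a few randomly placed intervals is invisible to every rank test.

Several ingredients are borrowed. Random labels come from [11], and sorting by distance to a center from [7]. Balancing many short trials against a few long ones is Levin's work investment strategy [10]. Theorem 2 uses a chaos expansion, as for directed polymers [2], and a splitting of products by scale in the manner of Bony [3]. The lower bounds adapt arguments of Shamir [14] and Ingster [9].

## 2 Two-Sample Test based on Random Cells

### 2.1 Problem statement

Let $P_+,P_-$ be distributions on the real line or on a separable metric space with metric $\mathrm d$. We observe i.i.d. pairs $(Z_u,L_u)$, where $L_u$ is a fair sign and $Z_u\sim P_{L_u}$. Each observation receives an independent uniform *tag* in $[0,1]$, which breaks ties.

**Problem 1.** Find a stopping time $\tau$ such that $\mathbb P(\tau<\infty)\le\alpha$ under $H_0:P_+=P_-$, and such that $\mathbb E\tau$ is small otherwise.

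**Definition 1.** A test has *memory $r$* if, after $u$ observations, it retains at most $r$ of them with their tags, and $r\lceil\log_2(u+2)\rceil$ further bits. Its updates may be arbitrary measurable, randomized and time-dependent maps.

The letters $c,C$ denote positive constants that depend at most on $\alpha$ and may change from line to line.

### 2.2 Label words and notations

On the line, sort $n$ observations by position. In a metric space, draw an extra observation $(Z_0,L_0)$, the *center*, and sort the $n$ observations by distance to $Z_0$. In both cases, the sorted labels form the *word* $Y_n\in\{\pm1\}^n$. Under $H_0$ it is uniform.

A *rank test* is a test based on $Y_n$, on the line. A *nearest-neighbor rule* is a predictor of $L_0$ based on $Y_n$. Both may be randomized and may depend on $(P_+,P_-)$. The rules include those with any number of neighbors, any rank weights, or a number of neighbors chosen from the word.

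Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Let $H_n(z)$ be $H^2$ between the law of $Y_n$ given $Z_0=z$ and the uniform law, and let $H_n=\mathbb EH_n(Z_0)$. On the line, the center is simply omitted. Deleting a random letter turns $Y_{n+1}$ into $Y_n$, so $H_n$ is nondecreasing.

**Lemma 1.** If the power of a rank test exceeds its size by $\varepsilon$, or if a nearest-neighbor rule has accuracy $1/2+\varepsilon$, then $H_n\ge\varepsilon^2$. In a metric space, $H_n\ge I(L_0;Y_n)/4$.

*Proof.* Total variation is at most $H$, which settles rank tests. Let $q_\pm$ be the law of $Y_n$ given $L_0=\pm1$. The triangle inequality and convexity give $H^2(q_+,q_-)\le4H_n$. Accuracy $1/2+\varepsilon$ forces total variation at least $2\varepsilon$ between $q_+$ and $q_-$. Finally, bounding relative entropy by $\chi^2$,
$$I(L_0;Y_n)\le\sum\frac{(q_+-q_-)^2}{2(q_++q_-)}\le H^2(q_+,q_-).\qquad\square$$

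### 2.3 Construction

The test consists of *rounds*, each using fresh observations. In a metric space, a round first stores a fresh center, and orders later observations by distance to it.

To avoid boundary effects, an observation with tag below $3/4$ becomes a *dummy*. It receives a fresh fair label and is placed to the left of all non-dummies. Dummies are ordered by tag.

A round has parameters $k,j,M,M'\in\{1,2,4,\dots\}$ and *nominal length* $\lambda=kj+M+M'$.

1. Store $k$ observations as the left ends of $k$ *windows*. Read $\mathrm{Poisson}(k)$ more observations. Close each window at the nearest of them to its right, or at $+\infty$ if there is none.
2. Read $\mathrm{Poisson}(2kj)$ observations. For each window, store the first $j$ that fall in it, or all of them if there are fewer. They are the left ends of its *cells*.
3. Read $\mathrm{Poisson}(M)$ observations, and close each cell as in step 1. Cells may overlap and may extend beyond their window.
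4. Read $\mathrm{Poisson}(M')$ observations. Record the sum $D_I$ of the labels falling in each cell $I$. For each window, put $f=\sum_I D_I1_I$, summing over its cells.
5. Read $\mathrm{Poisson}(M')$ observations. For each window, record $T=\sum_uL_uf(Z_u)$ and $V=\sum_uf(Z_u)^2$.

At *stage* $v=1,2,\dots$, the test runs through all quadruples with $kj\le4r$ and $\lambda\le2^v$. For each, it performs $\lfloor2^v/\lambda\rfloor$ rounds.

There are at most $(v+1)^4$ quadruples, so stage $v$ has expected length at most $Cv^42^v$. At most $16r+1$ observations and $O(r)$ integers are stored at once. Poisson durations can be generated from their hazard rates, so only elapsed counts are needed. At time $u$, all integers have $O(\log(u+2))$ bits. The test therefore has memory $Cr$.

### 2.4 Robust sequential p-value

To each statistic with $T>0$ completed at stage $v$, attach the number
$$(v+1)^44^v\exp(-T^2/2V).$$
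Let $p_u$ be the minimum of $1$ and of all numbers attached by time $u$. Set $\tau=\inf\{u:p_u\le\alpha\}$.

**Theorem 1.** Under $H_0$, $\mathbb P(\exists u:p_u\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

*Proof.* Given everything except the labels of step 5, $T$ is a sum of independent fair signs with weights whose squares add to $V$. By Hoeffding's inequality, its attached number is at most $\alpha$ with probability at most $\alpha(v+1)^{-4}4^{-v}$. Stage $v$ has at most $(v+1)^42^v$ statistics. Sum over $v$. $\square$

## 3 Uniform Words via Small Quadratic Variation

Fix the center. By the probability integral transform, we may take the positions to be uniform on $[0,n]$ without changing their order. Let $\eta(x)$ be the mean label at position $x$, set $\eta=0$ outside $[0,n]$, and let $A(x)=\int_{-\infty}^x\eta$.

Throughout, $n$ exceeds a large constant, $n^{1/4}\le\ell\le n$, $0<\kappa\le1/4$, and $\Lambda=\log(n/\kappa)$. Let $t_0$ be the largest integer power of two that is at most $\kappa/\ell$, and $t_1$ the smallest with $t_1^2\ge2n$. A *scale* is a power of two in $[t_0,t_1]$. There are $O(\Lambda)$ scales. Put
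$$Q_t(W)=\frac1{t^2}\int_W\int_0^t\big(A(x+u)-A(x)\big)^2du\,dx,$$
$$\beta(w,t)=\sqrt{(1+w/\ell)(1+t/\ell)},\qquad b(w,t)=\beta(w,t)/t.$$

**Definition 2.** The function $\eta$ is *$\kappa$-quiet* if $Q_t(W)\le\kappa\beta(|W|,t)$ for every scale $t$ and every interval $W$ with $|W|\ge t$.

We show that a quiet function produces a nearly uniform word. The Fourier coefficients of the word arise by alternately multiplying by $\eta$ and smoothing. We treat these two operations in turn.

### 3.1 Smoothing

Functions below take values in a real Hilbert space with norm $|\cdot|$. We write $\|\cdot\|_W$ for the $L^2(W)$ norm. For bounded, compactly supported $G$, define the sequence-valued function
$$F(x)=\mathcal TG(x)=\left(\int_0^\infty p_i(y)G(x+y)\,dy\right)_{i\ge0},\qquad p_i(y)=e^{-y}y^i/i!,$$
with the $\ell^2$ norm on sequences. The operator $\mathcal T$ commutes with convolution.

Let $S$ be the right shift of sequences and $J$ the embedding into coordinate $0$. They are isometries with orthogonal ranges. Differentiating, and then expanding the squares, gives
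$$F'=F-SF-JG,\qquad |F'|^2=|G|^2+(|F|^2)'.\tag{1}$$
In particular, $|F|$ is nondecreasing to the left of the support of $G$, and for every interval $W$,
$$\|F'\|_W^2\le\|G\|_W^2+\|F\|_\infty^2.\tag{2}$$

Let $I_x=[x-t,x+t]$ and let $\mathcal A$ be a primitive of $G$. Define
$$M_tG(x)=\sup_\varphi\frac1t\int\langle G,\varphi\rangle=t^{-3/2}\min_a\|\mathcal A-a\|_{I_x}.$$
Here $\varphi$ ranges over $H_0^1(I_x)$ with $\|\varphi'\|_2\le t^{-1/2}$, which implies $|\varphi|\le1$. The equality follows by integration by parts. Set
$$[G]^2=\sup_{t\text{ a scale},\ |W|\ge1+t^2}\frac{\|M_tG\|_W^2}{b(|W|,t)},\qquad \nu(G)=\Lambda[G]+t_0\|G\|_\infty.$$

Let $\omega(t)=b(t^2,t)^{1/2}$ for $t\ge1$, and $\omega(t)=1$ for $t<1$. Since $\ell\ge n^{1/4}$, direct calculation gives, for scales $s,t$,
$$\omega(t)\le C,\qquad \omega(s)\le(s/t)^{1/4}\omega(t)\quad\text{if }s\ge t\ge1.\tag{3}$$

For a kernel $\gamma$, write $\gamma_t=\gamma(\cdot/t)/t$. Fix a smooth even probability density $\mu$ supported in $[-1/2,1/2]$.

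**Lemma 2.** Let $G$ be bounded and supported in $[0,n]$, and let $F=\mathcal TG$. Put
$$F_t=F*(\mu_t-\mu_{2t}),\quad f_t=|F_t|+t|F_t'|,\quad R=F-F*\mu_{t_0},\quad U=R'+JG.$$
For every scale $t$ and every interval $W$ of length $w\ge1+t^2$:

- (a) $\|F\|_\infty\le C\nu(G)$;
- (b) $\|f_t\|_\infty\le C[G]\omega(t)$ and $\|f_t\|_W^2\le C[G]^2t^2b(w,t)$;
- (c) $\big\||R|+t_0|U|\big\|_W^2\le C\nu(G)^2t_0^2b(w,t_0)$.

*Proof.* **Pairing.** Let $s$ be a scale, and let $\psi$ be smooth and supported in an interval of length at most $C(1+s^2)$. The tents $\theta_x(y)=(1-|y-x|/s)_+$ satisfy $\int\theta_x(y)\,dx=s$. Testing $G$ against each $\theta_x\psi$ gives
$$\left|\int\langle G,\psi\rangle\right|\le C\int M_sG(x)\sup_{|y-x|\le s}\big(|\psi(y)|+s|\psi'(y)|\big)\,dx.$$
By Cauchy–Schwarz and the Sobolev inequality on intervals of length $2s$,
$$\left|\int\langle G,\psi\rangle\right|\le C[G]\,b(1+s^2,s)^{1/2}\sum_{a=0}^2s^a\|\psi^{(a)}\|_2.\tag{4}$$

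**Dual functions.** For a sequence $(c_i)$ of norm one, put $\phi(y)=\sum_ic_ip_i(y)$ for $y\ge0$, and $\phi=0$ elsewhere. Cauchy–Schwarz, together with $\int_0^\infty p_i=1$ and the Charlier identity $\sum_i(p_i^{(a)})^2/p_i=a!/y^a$, yields
$$\int_0^\infty y^a|\phi^{(a)}(y)|^2dy\le a!\qquad(a\ge0).\tag{5}$$
Also $|\phi|\le1$, and on $(0,\infty)$ the derivative $\phi'=\sum(c_{i+1}-c_i)p_i$ has $L^2$ norm at most $2$. Therefore
$$\|\phi(\cdot+u)-\phi\|_2\le C\min(1,\sqrt{|u|}).\tag{6}$$

**Uniform bounds.** We claim that for each fixed smooth $\gamma$ supported in $[-1,1]$ with integral zero,
$$\|F*\gamma_t\|_\infty\le C[G]\omega(t).\tag{7}$$
By the monotonicity noted after (1), it suffices to consider $x\ge-n$. The inner product of $F*\gamma_t(x)$ with $(c_i)$ is $\int\langle G(x+y),\psi(y)\rangle dy$, where $\psi$ is the convolution of $\phi$ with the reflection of $\gamma_t$. Only $y\le2n$ contributes.

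Let $\bar t=\max(t,1)$, and let $\chi$ be smooth, equal to $1$ on $(-\infty,4]$ and to $0$ on $[8,\infty)$. Split $\psi$ into
$$\psi(y)\chi(y/\bar t^2)\quad\text{and}\quad\psi(y)\big(\chi(y/s^2)-\chi(4y/s^2)\big),\qquad s=2\bar t,4\bar t,\dots$$

Apply (4) to the first piece at scale $t$. As $\gamma$ and its derivatives have integral zero, (6) bounds the sum in (4) by $C\min(1,\sqrt t)$. This piece contributes at most $C[G]\omega(t)$.

The piece indexed by $s$ is supported in $[s^2,8s^2]$, so it matters only if $s\le t_1$. On this interval, (5) bounds the $L^2$ norm of $\psi^{(a)}$ by
$$Ct\|\phi^{(a+1)}\|_{[s^2/2,\infty)}\le Cts^{-a-1}.$$
By (4) at scale $s$, the piece contributes at most $C[G]\omega(s)t/s$. Summing with (3) proves (7).

For $\gamma=\mu$ and $t=t_1$, only the first piece matters, and $\|\phi\|_2\le1$ gives $\|F*\mu_{t_1}\|_\infty\le C[G]$. Now
$$F=F*\mu_{t_1}+\sum_{t_0\le t<t_1}F_t+R,$$
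and $\|R\|_\infty\le t_0(2\|F\|_\infty+\|G\|_\infty)$ by (1). Since $t_0\le1/4$, this proves (a). The first part of (b) follows from (7).

**Integrated bounds.** For $\gamma$ as in (7), we have $|G*\gamma_t|\le CM_tG$ and $\omega(t)^2\le b(w,t)$. Applying (2) to $G*\gamma_t$ gives
$$\|(F*\gamma_t)'\|_W^2\le C[G]^2b(w,t).$$
Use this for $\mu-\mu_2$ and for its compactly supported primitive, which is odd. This proves the second part of (b).

For (c), let $\gamma$ be the compactly supported primitive of $\delta_0-\mu$. Then
$$R=t_0(F*\gamma_{t_0})',\qquad t_0\,G*\gamma_{t_0}=\mathcal A-\mathcal A*\mu_{t_0}.$$
On $[x-t_0/2,x+t_0/2]$, the last function has $L^2$ norm at most $2t_0^{3/2}M_{t_0}G(x)$. Squaring and integrating over $x$ gives $\|G*\gamma_{t_0}\|_W^2\le C[G]^2b(w,t_0)$. The bound on $R$ follows from (2), (a) and $b(w,t_0)\ge1$. Finally, (1) gives $U=R-SR+J(G*\mu_{t_0})$, which yields the bound on $U$. $\square$

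### 3.2 Multiplication

**Lemma 3.** Let $\eta$ be $\kappa$-quiet and $\Phi$ bounded and Lipschitz. Put $G=\eta\Phi$, $F=\mathcal TG$ and $D=\|\Phi\|_\infty+\|\Phi'\|_\infty$. Then
$$[G]\le C\sqrt\kappa\,\big(\|\Phi\|_\infty+t_1\|\Phi'\|_\infty\big),\qquad[\eta F]\le C\sqrt\kappa\,\big(\nu(G)+D\big).$$

*Proof.* For a scale $s$, write $\eta=\zeta_s+B_s'$, where
$$\zeta_s(x)=\frac{A(x+s)-A(x)}s,\qquad B_s(x)=A(x)-\frac1s\int_0^sA(x+u)\,du.$$
Then $|B_s|\le s$ and $\|B_s\|_W^2\le sQ_s(W)$. Splitting the increment at a uniform intermediate point gives $\|\zeta_s\|_W^2\le4Q_s(W+[0,s])/s$. Hence $e_s=|\zeta_s|+|B_s|/s$ satisfies
$$\|e_s\|_W^2\le C\kappa\,b(|W|,s)\qquad(|W|\ge s).\tag{8}$$

Fix a scale $t$, an interval $W$ of length $w\ge1+t^2$, and a test function $\varphi$ for $M_t$ at $x$. For a Lipschitz function $P$ and a scale $s\le t$, put $g=|P|+s|P'|$. Since $\sup_{I_x}|P|\le Cs^{-1/2}\|g\|_{I_x}$,
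$$\left|\int\eta\langle P,\varphi\rangle\right|=\left|\int\zeta_s\langle P,\varphi\rangle-\int B_s\langle P,\varphi\rangle'\right|\le C\|e_s\|_{I_x}\|g\|_{I_x}.\tag{9}$$
Square, divide by $t^2$ and integrate over $x\in W$. Either factor on the right may be replaced by its supremum over $x$. With $W^+=W+[-t,t]$, this gives two bounds:
$$\|M_t(\eta P)\|_W^2\le C\kappa\,b(w,s)\|g\|_\infty^2,\tag{10}$$
$$\|M_t(\eta P)\|_W^2\le C\kappa\,t^{-1}b(t,s)\|g\|_{W^+}^2.\tag{11}$$
The first claim is (10) with $P=\Phi$ and $s=t$.

For the second claim, write $F=F*\mu_t+\sum_{t_0\le s<t}F_s+R$ and use Lemma 2 on each term.

**The coarse term.** By (10) with $s=t$, the term $F*\mu_t$ contributes at most $C\kappa\nu(G)^2b(w,t)$.

**Scales $s\ge\ell$.** Use (10). Since $\sqrt t\le Cn^{1/4}\le C\ell$,
$$b(w,s)\omega(s)^2\le4\sqrt w/\ell^2\le Cb(w,t).$$
So $F_s$ contributes at most $C\kappa[G]^2b(w,t)$.

**Scales $s<\ell$.** Use (11). We have
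$$t^{-1}b(t,s)\,s^2b(w,s)=t^{-1}\beta(t,s)\beta(w,s)\le2b(w,t).\tag{12}$$
So $F_s$ again contributes at most $C\kappa[G]^2b(w,t)$.

**The remainder.** Take $s=t_0$ and drop the subscripts. Substitute $R'=U-\eta J\Phi$ and $B\eta=B\zeta+(B^2/2)'$, and integrate by parts once more:
$$\int\eta\langle R,\varphi\rangle=\int\zeta\langle R,\varphi\rangle-\int B\langle U,\varphi\rangle-\int B\langle R,\varphi'\rangle+\int B\zeta\langle J\Phi,\varphi\rangle-\frac12\int B^2\langle J\Phi,\varphi\rangle'.$$
With $g=|R|+s|U|+sDe_s$, the right side is at most $C(\|e_s\|_{I_x}+\sqrt s)\|g\|_{I_x}$ in absolute value. Since $s\le\kappa\le\kappa b(t,s)$, inequality (11) holds for $R$ with this $g$. By (8), (12) and Lemma 2(c), the contribution is at most $C\kappa(\nu(G)+D)^2b(w,t)$.

Adding the square roots of these $O(\Lambda)$ contributions proves the claim. $\square$

### 3.3 The law of the word

**Theorem 2.** If $\eta$ is $\kappa$-quiet, then $H_n(z)\le C\kappa\Lambda^2$.

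*Proof.* **Iteration.** Start from a bounded Lipschitz $F^{(0)}$ and set $F^{(m+1)}=\mathcal T(\eta F^{(m)})$. Put
$$x_0=\|F^{(0)}\|_\infty+t_1\|(F^{(0)})'\|_\infty,\qquad x_m=\nu(\eta F^{(m-1)})\quad(m\ge1),$$
and $x_m=0$ for $m<0$. Lemma 2(a) and (1) give $\|F^{(m)}\|_\infty\le Cx_m$ and $\|(F^{(m)})'\|_\infty\le C(x_m+x_{m-1})$. By Lemma 3,
$$x_{m+1}\le q(x_m+x_{m-1}+x_{m-2}),\qquad q=C\sqrt\kappa\,\Lambda.$$
We may assume $14q\le1$, as otherwise the theorem follows from $H_n(z)\le2$. Induction on $2^mx_m$ gives
$$\|F^{(m)}\|_\infty\le Cq\,2^{-m}x_0\qquad(m\ge1).\tag{13}$$
The same holds for $\eta(n-\cdot)$, which satisfies Definition 2 up to a factor $\sqrt2$.

**Expansion.** Let $X_1<\dots<X_n$ be the sorted positions. By Parseval's identity, the $\chi^2$ divergence of the word from the uniform law equals
$$\sum_{\emptyset\ne\mathcal S\subseteq[n]}a_{\mathcal S}^2,\qquad a_{\mathcal S}=\mathbb E\prod_{i\in\mathcal S}\eta(X_i).$$
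A set $\mathcal S$ of size $m$ is described by the numbers $i_0,\dots,i_m$ of omitted indices in its successive gaps. They add to $n-m$. With $y_0=0$ and $y_{m+1}=n$, the density of order statistics gives
$$a_{\mathcal S}=\frac1{p_n(n)}\int_{0<y_1<\dots<y_m<n}\ \prod_{l=0}^mp_{i_l}(y_{l+1}-y_l)\prod_{l=1}^m\eta(y_l)\,dy.\tag{14}$$
Here $1/p_n(n)\le C\sqrt n$.

**Orders $m>\sqrt n$.** Take $F^{(0)}(x)=(p_i((n-x)_+))_{i\ge0}$, for which $x_0\le C\sqrt n$. The integrals in (14) are distinct coordinates of $F^{(m)}(0)$. By (13), the coefficients of order $m$ have $\ell^2$ norm at most $Cnq2^{-m}$.

**Orders $m\le\sqrt n$.** Group the sets by the first index $l$ at which $i_l$ is maximal. Then $i_l+1\ge\sigma=(n+1)/(m+1)$. For this gap, substitute
$$p_{i_l}(y)1_{y\ge0}=\frac1{2\pi}\int(1-\mathrm i\xi)^{-i_l-1}e^{-\mathrm i\xi y}\,d\xi.$$
For fixed $\xi$, the integral in (14) now factorizes. The left factor is a coordinate of $F^{(l)}(0)$, started from $F^{(0)}(x)=e^{\mathrm i\xi x}\in\mathbb C\cong\mathbb R^2$. The right factor is a coordinate of the corresponding $F^{(m-l)}(0)$ for $\eta(n-\cdot)$.

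The other gaps determine $i_l$, so distinct sets give distinct pairs of coordinates. At least one of $l$ and $m-l$ is positive. By Minkowski's inequality and (13), the group has $\ell^2$ norm at most
$$C\sqrt n\,q2^{-m}\int(1+\xi^2)^{-\sigma/2}(1+n\xi^2)\,d\xi\le Cq2^{-m}(m+1)^{3/2}.$$

Summing over $l$ and $m$ gives $\chi^2\le Cq^2$. Since $H^2\le\chi^2$, the theorem follows. $\square$

## 4 Stopping Time and Consistency

**One round.** We now show that a function that is not quiet is detected at a sufficient rate. Take $\ell=\max(n/r,n^{1/4})$. With the dummies included, positions are uniform on $[-3n,n]$ and have mean label $\eta$. A block of $\mathrm{Poisson}(M)$ observations is a Poisson process of intensity $M/4n$.

**Lemma 4.** Suppose that $\eta$ is not $\kappa$-quiet, and let $y\ge1$. There is a quadruple with $kj\le4r$ for which the probability $\pi$ that some window has $T>\sqrt{2yV}$ satisfies
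$$\frac\pi\lambda\ge\frac{c\kappa}{y\Lambda^3n\ell}.$$

*Proof.* Let Definition 2 fail at scale $t$, and put $h=\max(\ell,t)$. The integrand of $Q_t$ vanishes for $x\notin[-t,n]$. Enlarging or trimming the offending interval, we obtain $W\subseteq[-n,n]$ of length $w\ge h$ with
$$Q_t(W)\ge\kappa\sqrt{wh}/\ell.$$
Choose powers of two such that
$$2n/w\le k<4n/w,\qquad w/2h<j\le w/h,\qquad 2n/t<M\le4n/t.$$
Then $kj\le4n/h\le4r$. In the analysis, we continue the Poisson processes of steps 1 and 3 beyond $n$. This does not affect the statistics.

**Finding the window.** With probability at least $c$, some window starts at distance between $w/2$ and $w$ to the left of $W$. With conditional probability at least $c$, the first such window has length between $2w$ and $3w$, so that it contains $W$. It then receives $j$ points in step 2 with probability at least $c$.

Condition on these events. Given the window, the left ends $x_1,\dots,x_j$ of its cells are i.i.d. uniform on an interval that contains $W$ and has length at most $3w$. Let $u_1,\dots,u_j$ be the lengths of the cells.

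**Finding the signal.** Put
$$X=\sum_{i=1}^j\big(A(x_i+u_i)-A(x_i)\big)^2\,1\{x_i\in W,\ u_i\le t\},\qquad\bar x=\mathbb EX.$$
Each $u_i$ has density at least $c/t$ on $[0,t]$, so
$$\bar x\ge cjtQ_t(W)/w\ge c\kappa t\sqrt j/\ell.\tag{15}$$

Each summand is at most $t^2$. Given the left ends, two summands are independent unless these ends are within distance $t$. Given one end, that happens with probability at most $2t/w\le2/j$. The conditional mean of $X$ given the window varies by a factor of at most $3$. Hence $\mathbb EX^2\le C(\bar x^2+t^2\bar x)$.

It follows that $\mathbb E\min(X,x^*)\ge\bar x/2$ for $x^*=C(\bar x+t^2)$. Thus $\int_{\bar x/4}^{x^*}\mathbb P(X\ge x)\,dx\ge\bar x/4$. By (15), $\log(4x^*/\bar x)\le C\Lambda$. So there is $x\in[\bar x/4,x^*]$ with
$$p:=\mathbb P(X\ge x)\ge\frac{\bar x}{C\Lambda x}\ge e^{-C\Lambda}.\tag{16}$$

By Chernoff and union bounds, outside an event of probability $p/2$, all cells have length at most $C\Lambda t$ and no point lies in more than $C\Lambda$ cells. Fix cells with these two properties and with $X\ge x$.

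**Testing the signal.** Let $\Gamma$ be the integral operator on $L^2[-3n,n]$ with kernel $\sum_I1_I\otimes1_I$. It is positive, has rank at most $j$, and has norm at most $\sigma=C\Lambda^2t$. Moreover $E:=\langle\eta,\Gamma\eta\rangle\ge x$.

With $\rho=M'/4n$, the moment formulas for Poisson sums give $\mathbb ET=\rho^2E$ and
$$\mathbb EV\le\operatorname{Var}T=\rho^2\|\Gamma\|_{\mathrm{HS}}^2+2\rho^3\|\Gamma\eta\|_2^2\le\rho^2j\sigma^2+2\rho^3\sigma E.$$
Choose the least $M'\in\{1,2,4,\dots\}$ with $\rho\ge Cy\sigma\sqrt j/x$. The right side is then at most $(\mathbb ET)^2/100y$. By Chebyshev's and Markov's inequalities, $T>\sqrt{2yV}$ with probability at least $1/2$. Thus $\pi\ge cp$.

Finally, $\lambda\le Cn(1/t+y\Lambda^2t\sqrt j/x)$. Using (15), (16), $x\le x^*$ and $1/t\le2\ell/\kappa$, we get
$$\frac\lambda p\le Cn\Lambda\left(\frac1t+\frac t{\bar x}+\frac{y\Lambda^2t\sqrt j}{\bar x}\right)\le\frac{Cy\Lambda^3n\ell}\kappa.\qquad\square$$

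**All rounds.** We can now prove the main guarantee.

**Theorem 3.** Fix $r\ge1$ and $\alpha\in(0,1)$. For every pair $(P_+,P_-)$ and every $n$ with $H_n>0$, the test of Section 2 satisfies
$$\mathbb E\tau\le CN\log^{10}(2+N),\qquad N=\frac{n^2/r+n^{5/4}}{H_n}.$$
The constant $C$ depends only on $\alpha$. One may replace $H_n$ by any of the lower bounds of Lemma 1.

*Proof.* As $H_n$ is nondecreasing, we may assume that $n$ is large. Let $v_0$ be the first stage from which $2^v\ge C_1v^6n\ell/H_n$ always holds, where $C_1$ is a large constant. Consider a stage $v\ge v_0$. A statistic causes rejection if $T>\sqrt{2yV}$, where $y=\log((v+1)^44^v/\alpha)\le Cv$.

Take a center $z$ with $H_n(z)\ge H_n/2$, and put $\kappa=c_1H_n(z)/v^2$. Then $\Lambda\le Cv+\log(1/c_1)$. For small enough $c_1$, Theorem 2 shows that $\eta$ is not $\kappa$-quiet. By Lemma 4, some quadruple has conditional rejection probability $\pi_z$ with
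$$\pi_z/\lambda\ge cH_n(z)/(v^6n\ell).$$
Since $\pi_z\le1$, this quadruple has $\lambda\le2^v$, so it is used at stage $v$.

Such centers contribute at least half of $H_n=\mathbb EH_n(Z_0)$. The rejection probabilities of the rounds of stage $v$ therefore add to at least
$$\sum_{(k,j,M,M')}\frac{2^{v-1}}\lambda\,\mathbb E\pi_{Z_0}\ge\frac{c2^vH_n}{v^6n\ell}\ge2.$$
Rounds are independent, so the stage fails to reject with probability at most $e^{-2}$. The length of a stage is independent of the earlier stages. Hence
$$\mathbb E\tau\le\sum_vCv^42^ve^{-2(v-v_0)_+}\le Cv_0^42^{v_0}\le CN\log^{10}(2+N).\qquad\square$$

**Corollary 1.** On $\mathbb R^d$, the test with $r=1$ stores at most 17 observations and a constant number of counters of logarithmic length. It uses at most one distance evaluation and $O(1)$ comparisons per observation. It has level $\alpha$, and $\mathbb E\tau<\infty$ whenever $P_+\ne P_-$.

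*Proof.* Only distances to the current center are needed. By Stone's theorem [16], with random tie-breaking [6, Ch. 11], the accuracy of the $k_n$-nearest-neighbor classifier tends to the Bayes accuracy when $k_n\to\infty$ and $k_n/n\to0$. This limit exceeds $1/2$ if $P_+\ne P_-$. So $H_n>0$ for some $n$, and Theorems 1 and 3 apply. $\square$

## 5 Optimality of the Trade-off

**Theorem 4.** Let $\alpha\le1/4$, let $n$ exceed a large constant, and let $r\ge1$. Put
$$N=c\,(n^2/r+n^{5/4})/\log^{11}n.$$

- (a) For every level-$\alpha$ test with memory $r$ on the line, there is a pair of densities for which $\mathbb P(\tau\le N)\le1/2$, although a rank test on $n$ observations has size at most $1/4$ and power at least $3/4$.
- (b) For every level-$\alpha$ test with memory $r$ defined on all finite subsets of Euclidean spaces, there are such a subset and a pair on it for which $\mathbb P(\tau\le N)\le1/2$, although a nearest-neighbor rule on $n$ observations has accuracy at least $0.7$. The test may depend on the subset, and the dimension grows with $n$.

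*Proof.* **Reduction to bits.** Divide $[0,1]$ into $K$ equal bins. Let positions be uniform, with mean label $\theta_i$ on the left half of bin $i$ and $-\theta_i$ on its right half. This defines a pair of densities, and $\theta=0$ is a null.

Let $S$ be the label multiplied by the sign of the half-bin. An observation is determined by its bin $i$, by $S$, and by independent randomness whose law does not involve $\theta$: its label, its offset in the half-bin, and its tag. Give the test free access to this randomness for all times, and to its own coins.

A stored observation is then specified by its time index, $i$ and $S$. During the first $n^2$ steps, the test is thus a procedure with $m=Cr\log n$ bits of state. We include in the state the elapsed time and whether it has rejected. Each of the next two families contains a member against which any such procedure rejects with probability at most $0.4$ by the stated time.

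**A hidden bin.** Let $K=\lfloor cn/\log^3n\rfloor$ and $g=\lceil\log K\rceil$. One unknown coordinate of $\theta$ equals $1/g$ and the others vanish.

Consider the rank test that rejects if, for some $a$, a block of $a$ consecutive letters has sum at least $\sqrt{2a\log(4n^2)}$. Its size is at most $1/4$. The positive half of the hidden bin contains about $n/2K\ge(\log^3n)/2c$ points with mean label $1/g$. So for small $c$ its power is at least $3/4$.

For the lower bound, feed the procedure $B=\lfloor c'K/m\rfloor$ batches of $\mathrm{Poisson}(K)$ observations. If $B=0$, the bound from the next family is already stronger, so assume $B\ge1$. Modify each alternative so that only the first $g$ signs from the hidden bin in each batch are biased. This changes the law by at most $B/g!=o(1)$ in total variation.

Let $X_i$ be the list of signs from bin $i$ in a batch. Under the null these lists are independent. Under modified alternative $i$, the batch has likelihood ratio $\mathcal L_i(X_i)\in[1/4,e]$.

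Let $\Sigma$ be the state after the batch, and condition on all earlier states between batches and on the free randomness. The likelihood ratio of $\Sigma$ is $\mathbb E_0[\mathcal L_i\mid\Sigma]$. By its boundedness and Pinsker's inequality,
$$\mathbb E_0\big[-\log\mathbb E_0[\mathcal L_i\mid\Sigma]\big]\le C\,\mathbb E_0\big(\mathbb E_0[\mathcal L_i\mid\Sigma]-1\big)^2\le C\,I_0(X_i;\Sigma).$$
Independence gives $\sum_iI_0(X_i;\Sigma)\le m$. By the chain rule, for some $i$ the relative entropy between the null and alternative laws of the state sequence is at most $CBm/K\le0.01$, if $c'$ is small.

The batches contain at least $BK/2$ observations with probability $1-o(1)$. So by time $cn^2/(r\log^7n)$, the rejection probability under this alternative is at most $0.4$.

**Hidden signs.** Let $K=\lfloor c\sqrt n\rfloor$ and $\theta_i=\delta\sigma_i$, with $\delta=20/\sqrt n$ and $\sigma\in\{\pm1\}^K$.

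The $a$-th order statistic has standard deviation at most $n^{-1/2}$. For small $c$, with probability at least $0.99$, three quarters of the order statistics lie in the same half-bin as their means. Multiply each letter by the sign of the mean label in the half-bin containing $a/(n+1)$, and add. On that event, the sum has conditional mean at least $10\sqrt n$ and variance at most $n$. Rejecting above $2\sqrt n$ gives the required rank test.

For uniform $\sigma$, the $\chi^2$ divergence between the mixture law of $u$ observations and the null satisfies
$$1+\chi^2=\mathbb E\big(1+\delta^2\langle\sigma,\sigma'\rangle/K\big)^u\le\exp(u^2\delta^4/2K),$$
where $\sigma'$ is an independent copy. So for $u=cn^{5/4}$ and some $\sigma$, the rejection probability is at most $0.4$, whatever the memory. Taking the harder of the two families proves (a).

**From rank tests to nearest-neighbor rules.** Use either family with $n_1=\lfloor cn/\log^2n\rfloor$ in place of $n$, and put $D=\lceil5\log_2n\rceil$. The space has two parts, each carrying half of the pooled mass.

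- The first part is the cube $\{\pm1\}^D$ with uniform mass. The label of $z$ is $\Psi(z)$, for an odd function $\Psi$.
- The second part consists of $3D+1$ *segments* of equal mass, each a copy of the set of $2K$ half-bins. There are $D$ signal segments, carrying the mean labels given by $\theta$. There are also $D$ blank segments and $D+1$ buffers, all with fair labels.

Seen from a cube point $z$, the other points appear in this order: buffer $0$, slot $1$, buffer $1$, …, slot $D$, buffer $D$, and then the rest. Slot $a$ holds the $a$-th signal segment if $z_a=1$, and the $a$-th blank segment otherwise. Within a segment, half-bins appear in their natural order. These orders can be realized in Euclidean space, because any sufficiently small perturbation of the edge lengths of a regular simplex is realizable. The space does not depend on $\theta$ or $\Psi$.

We construct a rule that recovers $z$ from the word. Amplify the rank test by majority vote over $C\log n$ random disjoint subsequences of length $n_1$. Both its errors are then at most $n^{-3}$.

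With probability $1-o(1)$, every slot contains enough letters for this test. Also with probability $1-o(1)$, the ranks between the expected midpoints of buffers $a-1$ and $a$ contain all of slot $a$, and otherwise only buffer points. Declare $\hat z_a=1$ if the amplified test rejects on some sufficiently long block of consecutive letters in this range, and $\hat z_a=-1$ otherwise. A union bound gives $\hat z=z$ with probability $1-o(1)$.

The rule predicts $\Psi(\hat z)$. Its accuracy is $1-o(1)$ when the center lies in the cube. It is at least $1/2-o(1)$ when the center lies in a segment, since mean labels there tend to zero. Its overall accuracy is thus at least $0.7$.

Finally, choose $\Psi$ uniformly among odd functions. With probability $1-O(n^42^{-D})$, no two cube points among the first $n^2$ observations are equal or opposite. So up to $o(1)$ in total variation, their labels are independent fair signs.

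The stream can therefore be simulated from the one-dimensional stream and free randomness, with $O(\log n)$ bits per stored point. For $\theta=0$, the simulation is exactly a null. The bounds above, with $n_1$ in place of $n$, give $\mathbb P(\tau\le N)\le0.4+o(1)$ for some $(\theta,\Psi)$. This proves (b). $\square$

## 6 Conclusion

At constant advantage and up to logarithmic factors, memory $r$ and time $n^2/r+n^{5/4}$ are sufficient, and in the worst case necessary, to compete with all rank tests and nearest-neighbor rules on $n$ observations. The two terms have different causes. The first is the cost of locating a narrow discrepancy while watching only $r$ places. The second is the cost of not knowing the signs of many small discrepancies.

Two questions remain. We have not shown that the factor $\varepsilon^{-2}$ is optimal when the advantage is small. Also, in metric spaces our benchmark is the predictive performance of nearest-neighbor rules. We do not compare with the power of arbitrary tests that use the whole matrix of distances.
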